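# A short proof that fixed normalization weights suffice for the integral simplex using decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract:** The integral simplex using decomposition (ISUD) improves a solution of a set partitioning problem by minimizing the cost over a normalized section of the cone of feasible directions. Rosat, Elhallaoui, Soumis, and Chakour showed that there exist fixed normalization weights for which this process, with each linear program solved to an extreme point, reaches an optimal solution through adjacent integer vertices. Their proof selects a path by quasi-integrality and enforces it with one order of magnitude of weights per step. We give a short, self-contained proof that selects no path. When the normalization applies to all the variables, we write the weights in closed form and verify them with one identity. When it applies to the entering variables only, two weight values suffice, and the same vector serves every initial solution. As in the original proof, the weights depend on an optimal solution, so the result is one of existence.

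**Key Words:** set partitioning, integral simplex, primal algorithms, normalization weights.

## 1 Introduction

Given a matrix $\boldsymbol A\in\{0,1\}^{m\times n}$ with no zero column and costs $\boldsymbol c\in\mathbb N^n$, the set partitioning problem is

$$\min\left\{\boldsymbol c^T\boldsymbol x \mid \boldsymbol A\boldsymbol x=\boldsymbol e,\ \boldsymbol x\in\{0,1\}^n\right\},\tag{SPP}$$

where $\boldsymbol e$ is the all-ones vector. We write $\mathcal F$ for its feasible set, which we assume to be nonempty, and $\mathcal F^{RL}=\{\boldsymbol x\mid \boldsymbol A\boldsymbol x=\boldsymbol e,\ \boldsymbol 0\le\boldsymbol x\le\boldsymbol e\}$ for the polytope of its linear relaxation. Each point of $\mathcal F$ is a vertex of $\mathcal F^{RL}$.

The support of a vector $\boldsymbol u$ is $Supp(\boldsymbol u)$, and its restriction to an index set $\mathcal J$ is $\boldsymbol u_{\mathcal J}$. Column $j$ *covers* row $i$ if $A_{ij}=1$. Thus the support of a point of $\mathcal F$ covers every row exactly once.

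### 1.1 Integral simplex methods and normalization

Starting from $\boldsymbol x^0\in\mathcal F$, an integral simplex method seeks a sequence $\boldsymbol x^0,\dots,\boldsymbol x^K$ with four properties:

- `C1` every $\boldsymbol x^k$ belongs to $\mathcal F$;
- `C2` $\boldsymbol x^K$ solves SPP;
- `C3` the cost decreases strictly at each step;
- `C4` consecutive points are adjacent vertices of $\mathcal F^{RL}$.

Such sequences exist by the work of Trubin [1] and of Balas and Padberg [2, 3]: SPP is *quasi-integral*, meaning that the edges of the convex hull of $\mathcal F$ are edges of $\mathcal F^{RL}$. The ISUD algorithm of Zaghrouti et al. [4] looks for each step by solving a linear program over normalized feasible directions. The edge that it finds may, however, end at a fractional vertex.

Rosat et al. [5] allowed general weights in the normalization. Their main theorem (Theorem 10) states that some fixed nonnegative weight vector makes the successive linear programs produce a sequence satisfying `C1`–`C4`. Our statement numbers and comparisons refer to the report version of [5].

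Their argument, the only one we know, has four ingredients:

1. Quasi-integrality supplies a path to an optimum.
2. The extreme directions are those of minimal support (Lemma 6).
3. A large penalty makes a prescribed minimal improving direction optimal (Lemma 9).
4. The columns that enter at step $k$ receive weight $M^k$, so that the steps are taken in order.

Later work adjusts the weights during the run to penalize fractional directions [6]. In linear programming, choosing an edge by a ratio of two linear forms is the principle of the shadow-vertex rule; see Black et al. [7] for 0–1 polytopes. Proposition 2.1 of [8] also uses large penalties to force prescribed edges, but allows the normalization to be an arbitrary function of the direction.

### 1.2 Contributions

Our simplification is that no path has to be prescribed. It is enough to confine each direction to the columns of two integer solutions. Every edge that can then be chosen has an integer endpoint, so the order of the steps is irrelevant.

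Section 2 sets out the framework and proves the theorem. The argument consists of Lemma 1 and the proof of Theorem 2, and it relies only on elementary facts about polyhedra. It uses neither quasi-integrality, nor minimal supports, nor a hierarchy of weights. The statement in [5] can be read in two ways, and we prove both.

Two ideas are borrowed. Lemma 1 is the sufficiency half of the column-disjointness criterion of [4] (see also [5, Proposition 7]), and the integrality phenomenon behind it goes back to [1, 2, 3]; we prove it directly. The large penalty in part (ii) of Theorem 2 is the device of [5, Lemma 9], applied once to an optimal solution instead of to each step. Part (i) needs no limiting argument.

Section 3, on which the proof does not depend, gives an example and treats the decomposition used by ISUD. Section 4 concludes.

## 2 Fixed normalization weights: Framework and proof

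### 2.1 Maximum normalized augmentation

Let $\boldsymbol x\in\mathcal F$ be the current solution, let $\mathcal P=Supp(\boldsymbol x)$, and let $\mathcal Z$ be the set of the remaining columns. The cone of feasible directions of $\mathcal F^{RL}$ at $\boldsymbol x$ is

$$\Gamma(\boldsymbol x)=\left\{\boldsymbol d\in\mathbb R^n\mid \boldsymbol A\boldsymbol d=\boldsymbol 0,\ \boldsymbol d_{\mathcal P}\le\boldsymbol 0,\ \boldsymbol d_{\mathcal Z}\ge\boldsymbol 0\right\}.$$

For a nonzero $\boldsymbol d\in\Gamma(\boldsymbol x)$, let $r(\boldsymbol d)$ be the largest $\rho$ such that $\boldsymbol x+\rho\boldsymbol d\in\mathcal F^{RL}$. A normalization vector $\boldsymbol v\in\mathbb R^n$ defines the *maximum normalized augmentation* problem

$$\min\left\{\boldsymbol c^T\boldsymbol d\mid \boldsymbol d\in\Gamma(\boldsymbol x),\ \boldsymbol v^T\boldsymbol d=1\right\}.\tag{MNA}$$

**Definition 1** An *MNA step* replaces $\boldsymbol x$ by $\boldsymbol x+r(\boldsymbol d)\boldsymbol d$, where $\boldsymbol d$ is any extreme optimal solution of MNA.

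As in [5], we take extreme solutions because these are what the simplex algorithm returns. Ties among them may be broken arbitrarily.

We use three standard facts (see [9, Chapter 8] for background).

- The cone $\Gamma(\boldsymbol x)$ has finitely many extreme rays, and they are the directions of the edges of $\mathcal F^{RL}$ at $\boldsymbol x$.
- Every extreme point of the domain of MNA spans an extreme ray of $\Gamma(\boldsymbol x)$, since it is nonzero and $n-1$ independent constraints of the cone are tight at it.
- If the optimal value of MNA is finite, it is attained at an extreme point, since the domain lies in an orthant.

### 2.2 Row-reduction

For each $j\in\mathcal P$, select a row covered by $j$. No other column of $\mathcal P$ covers that row. The selected equations of $\boldsymbol A\boldsymbol d=\boldsymbol 0$ therefore read

$$\boldsymbol d_{\mathcal P}=-\boldsymbol B\boldsymbol d_{\mathcal Z},\tag{1}$$

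where $\boldsymbol B$ is a submatrix of $\boldsymbol A$. Write this as $\boldsymbol d=\boldsymbol T\boldsymbol d_{\mathcal Z}$, and put $\bar{\boldsymbol c}=\boldsymbol T^T\boldsymbol c$, $\bar{\boldsymbol v}=\boldsymbol T^T\boldsymbol v$, and $\bar{\boldsymbol A}=\boldsymbol A\boldsymbol T$. The selected rows of $\bar{\boldsymbol A}$ are zero and can be dropped. Since $\boldsymbol d_{\mathcal Z}\ge\boldsymbol 0$ and (1) imply $\boldsymbol d_{\mathcal P}\le\boldsymbol 0$, MNA becomes

$$\min\left\{\bar{\boldsymbol c}^T\boldsymbol d_{\mathcal Z}\mid \bar{\boldsymbol A}\boldsymbol d_{\mathcal Z}=\boldsymbol 0,\ \bar{\boldsymbol v}^T\boldsymbol d_{\mathcal Z}=1,\ \boldsymbol d_{\mathcal Z}\ge\boldsymbol 0\right\}.\tag{R-MNA}$$

The map $\boldsymbol T$ is a cost-preserving linear bijection between the two domains. Hence MNA and R-MNA generate the same steps.

### 2.3 Edges with an integer endpoint

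**Lemma 1** *Let $\boldsymbol x\in\mathcal F$, and let $\boldsymbol d$ span an extreme ray of $\Gamma(\boldsymbol x)$. If each row is covered by at most two columns of $Supp(\boldsymbol d)$, then $\boldsymbol x+r(\boldsymbol d)\boldsymbol d$ belongs to $\mathcal F$ and is adjacent to $\boldsymbol x$ in $\mathcal F^{RL}$.*

**Proof.** Each equation of $\boldsymbol A\boldsymbol d=\boldsymbol 0$ has at most two nonzero terms, so it has either none or two of opposite signs. The sign vector $\boldsymbol s\in\{-1,0,1\}^n$ of $\boldsymbol d$ therefore satisfies $\boldsymbol A\boldsymbol s=\boldsymbol 0$. For small $\epsilon>0$, both $\epsilon\boldsymbol s$ and $\boldsymbol d-\epsilon\boldsymbol s$ lie in $\Gamma(\boldsymbol x)$, so extremality makes $\boldsymbol s$ a positive multiple of $\boldsymbol d$.

Now $\boldsymbol x+\boldsymbol s$ is a 0–1 vector with $\boldsymbol A(\boldsymbol x+\boldsymbol s)=\boldsymbol e$, and any longer step violates a bound. Thus the edge of direction $\boldsymbol d$ ends at $\boldsymbol x+r(\boldsymbol d)\boldsymbol d=\boldsymbol x+\boldsymbol s\in\mathcal F$. □

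The hypothesis holds whenever $Supp(\boldsymbol d)$ lies in the union of the supports of two points of $\mathcal F$.

### 2.4 Normalization and integrality

A fixed weight vector $\boldsymbol w$ can define the normalization in two ways. Theorem 10 of [5] and the comment that follows it keep $\boldsymbol v=\boldsymbol w$ at every iteration. The standing convention of that paper instead gives weight zero to the columns of the current solution, so that $\boldsymbol v=(\boldsymbol 0_{\mathcal P},\boldsymbol w_{\mathcal Z})$. The following theorem covers both.

**Theorem 2** *Let $\boldsymbol x^0\in\mathcal F$, and consider either of the normalization constraints*

$$\text{(i)}\quad \sum_{j=1}^n w_jd_j=1,\qquad\qquad\text{(ii)}\quad\sum_{j\in\mathcal Z}w_jd_j=1.$$

*In each case there is a vector $\boldsymbol w$ of positive integers, fixed throughout the process, with the following property. Starting from $\boldsymbol x^0$, an MNA (or R-MNA) step exists as long as the current solution is not optimal for SPP, and every sequence of such steps, stopped at the first optimal solution, is finite and satisfies* `C1`–`C4`*. In case (ii), $\boldsymbol w$ can be chosen independently of $\boldsymbol x^0$.*

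**Proof.** Fix an optimal solution $\boldsymbol x^\star$ of SPP, with support $\mathcal P^\star$. We show that, at each nonoptimal iterate $\boldsymbol x\in\mathcal F$, MNA has a finite negative optimal value and its extreme optimal solutions satisfy the hypothesis of Lemma 1. This gives `C1`, `C3`, and `C4`. Condition `C2` follows because $\mathcal F$ is finite.

*(i)* Let $\mathcal U=Supp(\boldsymbol x^0)\cup\mathcal P^\star$, and let $\boldsymbol h$ be the indicator vector of the columns outside $\mathcal U$. Set

$$\boldsymbol w=\boldsymbol h-\boldsymbol c+L\boldsymbol A^T\boldsymbol e,\qquad L=1+\max_j c_j.\tag{2}$$

The last term makes $\boldsymbol w$ positive and contributes nothing to $\boldsymbol w^T\boldsymbol d$ when $\boldsymbol A\boldsymbol d=\boldsymbol 0$.

Suppose that $\mathcal P\subseteq\mathcal U$, as is the case at $\boldsymbol x^0$. The columns outside $\mathcal U$ then belong to $\mathcal Z$, so every feasible solution $\boldsymbol d$ of MNA satisfies

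$$\boldsymbol c^T\boldsymbol d=\boldsymbol h^T\boldsymbol d-\boldsymbol w^T\boldsymbol d=\sum_{j\notin\mathcal U}d_j-1\ \ge\ -1,\tag{3}$$

with equality if and only if $Supp(\boldsymbol d)\subseteq\mathcal U$. The vector $(\boldsymbol x^\star-\boldsymbol x)/(\boldsymbol c^T\boldsymbol x-\boldsymbol c^T\boldsymbol x^\star)$ lies in $\Gamma(\boldsymbol x)$, is supported in $\mathcal U$, and has cost $-1$. By (2) it has weight $1$, so it is feasible and attains the bound.

Hence the optimal value is $-1$, and every optimal solution is supported in $\mathcal U$. Lemma 1 applies, and the next iterate is again supported in $\mathcal U$.

*(ii)* For a positive integer $M$ to be chosen, set

$$w_j=\begin{cases}1&\text{if } j\in\mathcal P^\star,\\ M&\text{otherwise.}\end{cases}\tag{4}$$

Let $\boldsymbol x$ be any nonoptimal point of $\mathcal F$, and let $\boldsymbol v=(\boldsymbol 0_{\mathcal P},\boldsymbol w_{\mathcal Z})$. By (1), the domain of MNA is bounded. The direction $\boldsymbol x^\star-\boldsymbol x$ has cost at most $-1$, and its weight $|\mathcal P^\star\cap\mathcal Z|$ is at most $n$ and nonzero by (1). The optimal value is therefore finite and at most $-1/n$, whatever $M$ is.

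Now let $\boldsymbol u$ span an extreme ray of $\Gamma(\boldsymbol x)$ with $u_j>0$ for some $j\notin\mathcal P\cup\mathcal P^\star$. Since $\boldsymbol v^T\boldsymbol u\ge Mu_j$, its normalized cost $\boldsymbol c^T\boldsymbol u/\boldsymbol v^T\boldsymbol u$ tends to $0$ as $M\to\infty$. There are finitely many points $\boldsymbol x$ and finitely many extreme rays at each, so a single $M$ makes all these normalized costs greater than $-1/n$.

For this $M$, every extreme optimal solution is supported in $\mathcal P\cup\mathcal P^\star$, and Lemma 1 applies. □

With these weights, the stopping point is easy to recognize. The current solution is optimal for SPP exactly when MNA fails to give an improving step with an integer endpoint.

## 3 The weights in ISUD

### 3.1 An illustration

**Example 1** Take

$$\boldsymbol A=\begin{bmatrix}1&1&0&1&0\\1&1&1&0&0\\1&0&1&1&1\end{bmatrix},\qquad \boldsymbol c=(4,1,1,1,1),\qquad \boldsymbol x^0=(1,0,0,0,0).$$

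The cone $\Gamma(\boldsymbol x^0)$ has two extreme rays. The direction $\boldsymbol u^1=(-1,1,0,0,1)$ leads to the optimum $\boldsymbol x^\star=(0,1,0,0,1)$, whereas $\boldsymbol u^2=(-1,\frac12,\frac12,\frac12,0)$ leads to a fractional vertex. Their normalized costs are as follows.

| Normalization | $\boldsymbol u^1$ | $\boldsymbol u^2$ |
|---|---|---|
| Unit weights on $\mathcal Z$ | $-1$ | $-5/3$ |
| Case (i), $\boldsymbol w=(11,9,10,10,4)$ | $-1$ | $-5/7$ |
| Case (ii), $\boldsymbol w=(M,1,M,M,1)$ | $-1$ | $-5/(1+2M)$ |

Unit weights select the fractional direction. The weights (2) select the integral one, and so do the weights (4) once $M>2$.

### 3.2 Decomposition of the augmentation problem

A column $j\in\mathcal Z$ is *compatible* if it lies in the span of the columns of $\mathcal P$. Let $\mathcal C$ be the set of compatible columns, and let $\mathcal I=\mathcal Z\setminus\mathcal C$. ISUD tries to pivot on a compatible column before it solves a linear program. This does not interfere with the weights (4): part (ii) was proved at every nonoptimal point of $\mathcal F$, so any improving moves between integer solutions may be inserted between the MNA steps.

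The decomposition theorem of [5] (Theorem 13) can also be proved without minimal supports.

**Proposition 3** *If $\bar{\boldsymbol v}>\boldsymbol 0$, the optimal value of R-MNA is the smaller of $\min_{j\in\mathcal C}\bar c_j/\bar v_j$ and the optimal value of R-MNA restricted to $\mathcal I$. A minimum over an empty set is taken to be $+\infty$.*

**Proof.** If $j\in\mathcal C$, the rows selected in Section 2.2 show that its coefficients on the columns of $\mathcal P$ form column $j$ of $\boldsymbol B$. Hence column $j$ of $\bar{\boldsymbol A}$ is zero, and $\bar c_j/\bar v_j$ is the value of R-MNA restricted to $\{j\}$. No restriction has a smaller value than R-MNA itself.

Conversely, split a feasible $\boldsymbol d_{\mathcal Z}$ into its part on $\mathcal I$ and its individual coordinates in $\mathcal C$. Each part is nonnegative and lies in the kernel of $\bar{\boldsymbol A}$. Thus $\boldsymbol d_{\mathcal Z}$ is a convex combination of its normalized nonzero parts, one of which costs no more than $\boldsymbol d_{\mathcal Z}$. □

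## 4 Conclusions

The existence theorem of Rosat et al. follows from two observations. An edge at an integer vertex whose direction uses only the columns of two partitions has an integer endpoint, and fixed weights can confine the optimal directions to such columns. For a constant normalization constraint, the second observation is identity (3). For a constraint on the entering variables, it follows from a single penalty, which also makes the weights independent of the initial solution.

Both constructions use an optimal solution of SPP. Choosing good weights without that knowledge is a separate question, studied experimentally in [5, 6].
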